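# A short proof of the local search guarantees for the minimum test set problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

When every test contains exactly two items, the minimum test set problem amounts to packing paths of length 2 in a graph. De Bontridder et al. analysed the heuristics that repeatedly replace at most $k$ paths of a packing by a set of paths that is larger by one. Using five linear programs, they showed that the worst-case ratios for $k=0,\dots,4$ are $3$, $2$, $9/5$, $11/7$ and $3/2$, and they asked for a simpler argument. We derive the upper bounds from one exchange lemma and one charging rule, and obtain matching instances from one construction. The same lemma shows that the ratio is at most $9/7+\epsilon$ once $k$ is large enough in terms of $\epsilon$.

## 1 Prelude

An instance of the *minimum test set problem* is a set of $n$ *items* with a family of subsets, the *tests*. A *test set* is a subfamily in which every two items are separated by some test, meaning that the test contains one of them and not the other. A smallest test set is wanted. The problem models identification by binary attributes; see [Moret & Shapiro 1985].

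We consider MTS2, the case in which each test has exactly two items. Its connection with packing paths of length 2 was developed in the report [De Bontridder et al. 2002], published as [De Bontridder et al. 2003]; see also [Halldórsson et al. 2001]. The central result of the report on this case determines the worst-case ratios of five local search heuristics $\mathrm H_0,\dots,\mathrm H_4$. That is the theorem reproved here, including tightness and the consequences for test sets. The hardness results of the report and its other algorithms are not treated.

The first three upper bounds also follow from the set packing analysis of [Hurkens & Schrijver 1989]. For $\mathrm H_3$ and $\mathrm H_4$ that analysis gives only $5/3$ and $21/13$. To reach $11/7$ and $3/2$, the report assigns six labels and three colours to vertices, distinguishes more than a hundred types of paths, and solves linear programs whose constraints encode forbidden configurations and their exceptions. The later article [De Bontridder et al. 2021] is also based on linear programming.

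The difficulty lies in the *black* vertices of the report, which can be released by rerouting a path of the current packing. Different reroutings may conflict, and the conflicts have to be tracked. We instead fix one rerouting for each path in advance, in such a way that all of them are compatible. After that, it suffices to count the vertices that are kept and released.

The reroutings themselves are not new. They underlie the black vertices, and similar moves occur in [Hurkens & Schrijver 1989] and [Prieto & Sloper 2006]. Charging arguments are also standard for path problems; see, e.g., [Chen et al. 2018]. What this note adds is the simultaneous choice of reroutings and the charging rule that it permits.

Section 2 gives the passage from packings to test sets. Section 3 proves the theorem, and Section 4 turns to large $k$. No outside result is used in the proofs.

## 2 MTS2 and path packing

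Regard the items as the vertices and the tests as the edges of a graph $G$. Two vertices lie on the same selected edges exactly when both are isolated or the two form a component. Hence an edge set is a test set if and only if each of its components has at least three vertices, apart from at most one isolated vertex. Instances of MTS2 are assumed to be feasible, and $\tau^*$ denotes the optimum.

Throughout, a *path* has three vertices and two edges, and a *packing* is a set of vertex-disjoint paths.

**Definition 2.1** NEARLY PACKING PATHS OF LENGTH 2 (NPP2). Find a largest packing that leaves at least one vertex uncovered. Its size is denoted by $\pi^*$.

The next lemma is due to [De Bontridder et al. 2002].

**Lemma 2.1** *In a feasible instance of MTS2, every maximal solution of NPP2, of size $\pi$ say, extends to a test set of size $\tau=n-1-\pi$. Moreover, $\tau^*=n-1-\pi^*$. If $\pi^*\le\rho\pi$ with $\rho\ge1$, then*
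$$\tau\le\frac{3\rho-1}{2\rho}\,\tau^*,$$
*with equality when $\pi^*=\rho\pi$ and $n-1=3\pi^*$.*

PROOF. Suppose the packing misses a component of $G$ that has at least three vertices. This component contains a path, and by maximality there are no other uncovered vertices. Adding that path gives $2\pi+2=n-1-\pi$ edges. If no such component is missed, attach uncovered vertices one at a time, each by an edge to a vertex already reached, until a single vertex is left. This gives $2\pi+(n-3\pi-1)=n-1-\pi$ edges. In both cases we have a test set.

Conversely, a test set with $c$ components has at least $n-c$ edges. Discard one component, namely the isolated vertex if there is one, and take a path in each of the others. This shows that $c-1\le\pi^*$. Thus $\tau^*=n-1-\pi^*\ge2\pi^*$, and
$$\tau-\tau^*=\pi^*-\pi\le\Bigl(1-\frac1\rho\Bigr)\pi^*\le\Bigl(1-\frac1\rho\Bigr)\frac{\tau^*}{2}.$$
Both inequalities are equalities under the stated conditions. □

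## 3 Local search for MTS2

### 3.1 The heuristics

The heuristic $\mathrm H_k$ starts from an arbitrary maximal solution of NPP2, found greedily. As long as some $j\le k$ of its paths can be replaced by $j+1$ paths to give another solution, it makes such a replacement. For fixed $k$ this takes polynomial time. Let $\rho_k$ be the worst-case ratio of $\pi^*$ to the size of the output.

**Theorem 3.1** [De Bontridder et al. 2002] *For $k\le4$, the worst-case ratios of $\mathrm H_k$ for NPP2, and of its extension to MTS2 by Lemma 2.1, are exactly as follows.*

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| NPP2 | $3$ | $2$ | $9/5$ | $11/7$ | $3/2$ |
| MTS2 | $4/3$ | $5/4$ | $11/9$ | $13/11$ | $7/6$ |

Call a packing *$k$-optimal* if for no $j\le k$ can $j$ of its paths be replaced by $j+1$ paths to give a packing. The output of $\mathrm H_k$ is $k$-optimal unless it has $\lfloor(n-1)/3\rfloor$ paths, in which case it is optimal. For the upper bounds we may therefore fix a $k$-optimal packing $\mathcal H$ and compare it with an arbitrary packing $\mathcal O$.

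### 3.2 An exchange lemma

A vertex is *covered* if it lies on an $\mathcal H$-path, and *free* otherwise. Every $\mathcal O$-path contains a covered vertex, since $\mathcal H$ is maximal. On each $\mathcal O$-path that also contains a free vertex, choose one covered vertex that has a free neighbour on that path. We call it the *anchor* of the path.

Give each $h\in\mathcal H$ a *substitute* $h^*$ by the first of the following rules that applies, making any choices arbitrarily.

1. If $h$ contains the only covered vertex of an $\mathcal O$-path $p$, let $h^*=p$.
2. If $h$ contains the anchor $a$ of an $\mathcal O$-path $p$, let $h^*=(f,a,b)$, where $f$ is a free neighbour of $a$ on $p$ and $b$ is a neighbour of $a$ on $h$.
3. Let $h^*=h$.

A vertex of $h$ is *hard* if it lies on $h^*$, and *soft* otherwise. The three rules give $h$ two, one and no soft vertices, respectively. In particular, an $\mathcal H$-path that contains an anchor has a soft vertex. The construction also ensures the following.

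> (P) Every vertex of $h^*$ is either a hard vertex of $h$, or a free vertex of an $\mathcal O$-path whose anchor is a hard vertex of $h$.

As no $\mathcal O$-path has two anchors, the substitutes are pairwise disjoint.

**Lemma 3.1** *Let $X\subseteq\mathcal O$. Suppose that the paths of $X$ contain $s$ soft vertices in total, and that their hard vertices lie on exactly $j$ paths of $\mathcal H$. If $j+s\le k$, then $|X|\le j$.*

PROOF. Let $B$ consist of these $j$ paths, and let $S$ consist of the other $\mathcal H$-paths that meet $X$. Each $h\in S$ meets $X$ in soft vertices only. Hence $|S|\le s$, and by (P) the substitute $h^*$ is disjoint from the paths of $X$. Replacing $B\cup S$ by $X\cup\{h^*:h\in S\}$ therefore gives a packing. Since $|B\cup S|\le k$, this packing is no larger than $\mathcal H$. □

### 3.3 Performance guarantees

For $k=0$ we have $|\mathcal O|\le3|\mathcal H|$, because every $\mathcal O$-path contains a covered vertex. The other four upper bounds have a common form.

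**Lemma 3.2** *Let $d=4,5,7,8$ for $k=1,2,3,4$, respectively. Then $d\,|\mathcal O|\le(d+4)\,|\mathcal H|$.*

PROOF. If $k\ge3$, an $\mathcal O$-path with one hard, one soft and one free vertex is called a *guest*, and the $\mathcal H$-path through its hard vertex is its *host*. If $k\le2$, there are no guests or hosts. Apply Lemma 3.1 to one $\mathcal O$-path together with zero, one or two guests to obtain four facts.

- (a) An $\mathcal O$-path with at most $k$ covered vertices has a hard vertex. (Use $j=0$.)
- (b) No host has two guests. (Use $j=1$, $s=2$.)
- (c) If $k=4$, an $\mathcal O$-path with one hard and two soft vertices does not have its hard vertex on a host. (Use $j=1$, $s=3$.)
- (d) If $k=4$, an $\mathcal O$-path with two hard vertices and a free vertex does not have its hard vertices on two different hosts. (Use $j=2$, $s=2$.)

Each $\mathcal H$-path now pays $d+4$ units to its own vertices, by the following rule.

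> Pay 2 to each soft vertex. If the path is a host, pay $d-2$ to the hard vertex of its guest. Divide the rest into equal *shares* for the remaining hard vertices.

A path with two soft vertices is never a host, since its only hard vertex lies on an $\mathcal O$-path with two free vertices. The shares are thus as follows.

| soft vertices on the $\mathcal H$-path | 0 | 1 | 2 |
|---|---|---|---|
| not a host | $(d+4)/3$ | $(d+2)/2$ | $d$ |
| host | $3$ | $4$ | – |

Every share is at least 2, and at least 3 if $k\ge2$. It suffices to show that the vertices of each $\mathcal O$-path $p$ together receive at least $d$.

If $p$ has only one covered vertex, that vertex is hard by (a). Its $\mathcal H$-path falls under rule 1, so it receives $d$. Assume from now on that $p$ has at least two covered vertices.

For $k=1$, the path $p$ receives at least $2+2$. For $k=2$, it receives at least $2+2+2$ if it has three covered vertices, and at least $3+2$ otherwise, by (a).

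For $k=3,4$, the path $p$ has a hard vertex by (a), which leaves four cases.

- *A guest* receives $(d-2)+2=d$.
- *A path with no free vertex and at least two hard vertices* receives at least $3+3+2=8$.
- *A path with one hard and two soft vertices* receives at least $3+2+2=7$. If $k=4$, its share is at least 4 by (c), so it receives at least 8.
- *A path with two hard vertices and a free vertex* has its anchor on an $\mathcal H$-path $h$ with a soft vertex, so it receives at least $4+3=7$. If $k=4$, it receives at least $4+4$ unless its other hard vertex lies on a host without soft vertices. That host differs from $h$. By (d), $h$ is then not a host, and $p$ receives at least $5+3$. □

### 3.4 Worst-case instances

Tight instances are also drawn in [De Bontridder et al. 2002]. We use a uniform construction that makes local optimality easy to check.

A *frame* is a graph whose vertex set is partitioned into $m$ paths called *hubs*, $q$ single vertices called *ports*, and some free vertices. We also require it to have a packing, of size $o$, that covers all its vertices. A frame is *$k$-stable* if, for each $j\le k$, no $j+1$ disjoint paths can be formed from $j$ hubs, at most $k-j$ ports, and the free vertices.

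**Lemma 3.3** *A $k$-stable frame yields a feasible instance of MTS2 with $n-1=3\pi^*$ and $\pi^*=2o+q$, on which $\mathrm H_k$ can return $2m+q$ paths.*

PROOF. Take two copies of the frame and one isolated vertex. For each port $r$, with copies $r'$ and $r''$, add a vertex $z_r$ adjacent to $r'$, to $r''$ and to two new leaves. The full packings of the two copies, with the $q$ paths (leaf, $z_r$, leaf), cover everything except the isolated vertex. So the instance is feasible and $\pi^*=2o+q=(n-1)/3$.

Let $\mathcal H$ consist of the $2m$ hubs and the $q$ *bridges* $(r',z_r,r'')$. Remove $j'$ hubs from the first copy, $j''$ hubs from the second, and $b$ bridges, where $j'+j''+b\le k$. Consider any packing on the vertices that are now uncovered. At most $b$ of its paths contain a vertex $z_r$. Each of the others lies within one copy, and by stability the two copies contain at most $j'$ and $j''$ of them. Thus $\mathcal H$ is $k$-optimal. The heuristic may select it greedily and then stop. □

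In the following frames, the vertices named $r$ and $s$ are ports and those named $f$ are free. The edges are exactly those of the listed paths.

| $k$ | hubs | packing that covers all vertices | $2o+q$ | $2m+q$ |
|---|---|---|---|---|
| 0 | none | $(r,f_1,f_2)$ | 3 | 1 |
| 1 | none | $(r_1,r_2,f)$ | 4 | 2 |
| 2 | $(u,v,w)$ | $(u,r_1,f_1)$, $(v,r_2,f_2)$, $(w,r_3,f_3)$ | 9 | 5 |
| 3 | $(u,v,w)$ | $(r_1,u,r_2)$, $(v,r_3,f)$, $(r_4,w,r_5)$ | 11 | 7 |
| 4 | $(u_1,v_1,w_1)$, $(u_2,v_2,w_2)$ | $(v_1,r_1,f_1)$, $(v_2,r_2,f_2)$, $(w_1,s_1,u_2)$, $(w_2,s_2,u_1)$ | 12 | 8 |

**Lemma 3.4** *The frame in row $k$ is $k$-stable.*

PROOF. For $k\le1$, at most two vertices are available. For $k\ge2$, every path meets a hub, so only $j\ge1$ needs checking.

For $k=2$, the hub and one port leave at most five non-isolated vertices.

For $k=3$, two paths would have to use the hub, two ports and $f$ completely. One of them would be $(v,r_3,f)$. The remaining vertices are $u$, $w$ and a port adjacent to only one of them, and these do not form a path.

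For $k=4$, if just one hub is available, every path passes through its middle vertex. Suppose that both hubs and at most two ports give three disjoint paths. These need nine vertices, and $f_i$ can be used only together with $r_i$. So there are two ports, and by symmetry one of them is $r_1$. If the other is $r_2$, there are two components of five vertices, which hold only two paths. If the other is $s_1$ or $s_2$, all nine non-isolated vertices must be used. This forces the path $(v_1,r_1,f_1)$, whose removal isolates $u_1$ or $w_1$. □

PROOF OF THEOREM 3.1. Section 3.3 gives the upper bounds for NPP2, and Lemmas 3.3 and 3.4 show that they are attained. Lemma 2.1, with its equality case, gives the row for MTS2. □

## 4 Postlude

[De Bontridder et al. 2002] leave open the limit of $\rho_k$. The exchange lemma also gives an upper bound on this limit. It is not needed for Theorem 3.1, but it improves on the ratio $4/3+\epsilon$ obtained by treating paths as arbitrary triples [Cygan 2013, Fürer & Yu 2014]. The proof uses the familiar device of growing layers until one of them is thin.

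**Theorem 4.1** *If $t$ is a positive integer and $k\ge9\cdot2^{t-1}$, then $\rho_k\le9/7+3/t$.*

PROOF. We use the notation of Section 3.2. Let $A_0=\emptyset$. Form $A_{i+1}$ by adding to $A_i$ every $h\in\mathcal H\setminus A_i$ for which some $\mathcal O$-path has exactly one hard vertex outside the paths of $A_i$, and has it on $h$. Fix one such $\mathcal O$-path $g(h)$. The map $g$ is injective, since $h$ is the unique latest addition that carries a hard vertex of $g(h)$. Choose $i<t$ with $|A_{i+1}\setminus A_i|\le|\mathcal H|/t$, and write $A=A_i$.

We claim that an $\mathcal O$-path $p$ with no hard vertex outside $A$ belongs to $g(A)$. Suppose not. Let $B\subseteq A$ be the smallest set that carries the hard vertices of $p$ and of $g(h)$ for every $h\in B$. Each $g(h)$ has at most two hard vertices off $h$, and these lie in earlier layers. Hence $|B|\le3(2^i-1)$. The set $X=\{p\}\cup g(B)$ has $|B|+1$ paths, and so it has at most $9\cdot2^i\le k$ vertices. This contradicts Lemma 3.1.

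Now let each $\mathcal H$-path pay 9 units. A path $h\in A$ pays 7 to the hard vertex of $g(h)$ on $h$, and 1 to each of its other vertices. A path outside $A$ pays 1 to each soft vertex and divides the rest equally among its hard vertices.

By the claim, an $\mathcal O$-path with no hard vertex outside $A$ receives at least 7. An $\mathcal O$-path with at least two hard vertices outside $A$ receives at least $3+3+1$ if it has no free vertex. If it has a free vertex, one of the two is its anchor, and it receives at least $4+3$. Each remaining $\mathcal O$-path meets $A_{i+1}\setminus A_i$, so there are at most $3|\mathcal H|/t$ of them. Therefore $7(|\mathcal O|-3|\mathcal H|/t)\le9|\mathcal H|$. □

By Lemma 2.1, MTS2 can thus be approximated in polynomial time within $10/9+\epsilon$ for each fixed $\epsilon>0$. We do not claim that $9/7$ is the true limit. That limit, and the exact values of $\rho_k$ for $k\ge5$, are not determined here.
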